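# Polynomial-Time Privacy-Preserving Sparse PCA in Distributed Systems Must Pay for the Ambient Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Several data providers, each holding $m$ samples in dimension $d$, wish to estimate an $s$-sparse principal component with eigengap $\theta$. They communicate through an untrusted server under $(\epsilon,\delta)$-differential privacy. We determine how many providers a polynomial-time protocol needs, assuming that planted clique does not reduce to statistical zero knowledge. In the Gaussian spiked model with $s\ll m\theta^2\ll s^2$, a polynomially small gap and large $d$, the answer is $\widetilde\Theta(sd/(m\epsilon\theta)^2)$. In the same regime one provider suffices in exponential time, and $\widetilde O(s^2/(m\theta^2))$ providers suffice in polynomial time if the server is trusted. For bounded data with general covariance the cost grows to $d^2$, up to factors polynomial in $s/\theta$. The lower bounds cover all efficient interactive protocols. They follow from a data processing inequality for polynomial-size channels that is false for unrestricted ones.

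## 1 Introduction

Principal component analysis (PCA) estimates the leading eigenvector of a covariance matrix from samples. If that eigenvector has only $s$ nonzero entries, the sample size need only be logarithmic in the dimension $d$. With eigengap $\theta$, exhaustive search uses about $s\log d/\theta^2$ samples, and polynomial-time methods use about $s^2\log d/\theta^2$.

Sensitive data are often divided among institutions, none of which has enough on its own. Ge, Wang, Wang and Liu [14] proposed that such institutions run sparse PCA together, each keeping its messages differentially private. They sought three properties at once: polynomial running time, privacy against the server, and a sample size nearly free of $d$. Their guarantee assumes a good initial estimate. Their noise is also calibrated to records of bounded Euclidean norm, which hides a dependence on $d$ [20].

We ask whether any protocol has all three properties. The case of interest is $s\ll m\theta^2\ll s^2$. Here each provider's data determine the answer, but the provider cannot compute it. Pooling a modest number of data sets would remove the computational obstacle. We show that private messages cannot replace this pooling.

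**Related works.** With a trusted curator, Kumar et al. [20] obtain $\mathrm{poly}(s,\log d)$ sample complexity when the covariance and its leading eigenvector are both sparse. Georgiev and Hopkins [15] exhibit computational gaps caused by privacy in central sparse mean estimation. With an untrusted server, Li et al. [21] give optimal rates for dense spiked PCA. Lower bounds polynomial in $d$ are known for sparse problems under distributed privacy, communication or memory constraints [2, 6, 9, 13, 28]. Those arguments do not use running time, so they cannot give our result: in our regime one provider can send the answer privately in $O(s\log d)$ bits.

Reductions from planted clique give evidence for the $s^2/\theta^2$ threshold [5, 7, 12]. They cannot be applied directly either, because our lower bound concerns total sample sizes far above that threshold.

Our starting point is Drucker's argument [8] that efficient instance compression yields statistical zero-knowledge proofs, extended to lossy reductions in [3]. From it we take the idea of hiding one instance among many null ones. We also use the Gaussianization and rotation ideas of [7, 22], Jayram's Hellinger inequality [18] as applied in [6], and the link between privacy and max-information [25]. The optimal advantage of efficient tests for planted clique is studied in [17, 23]. Our inequality is related in spirit, but it concerns long messages read by an unbounded receiver.

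**Our Contributions.** The table gives the number of providers for the Gaussian model, under Assumption 2.3 and $d\ge s^5/\theta^4$.

| Local sample size | Unbounded time, untrusted server | Polynomial time, trusted server | Polynomial time, untrusted server |
|---|---|---|---|
| $s\log^7d\le m\theta^2\le s^{2-\eta}$ | $1$ | $\widetilde O\big(s^2/(m\theta^2)\big)$ | $\widetilde\Theta\big(sd/(m\epsilon\theta)^2\big)$ |
| $m\theta^2\ge s^2\log^9d$ | $1$ | $1$ | $1$ |

(i) We prove the lower bound in the last column for all efficient protocols. It is conditional on Hypothesis 2.4, which is stronger than the usual planted clique conjecture. For bounded data with general covariance, we show that the exponent of $d$ is two.

(ii) We give an algorithm that matches the Gaussian lower bound up to logarithms and needs no initial estimate.

(iii) We prove a contraction inequality for efficient channels. It also gives a communication lower bound for efficient protocols without privacy.

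## 2 Efficient Collaboration in Distributed Systems

There are $N$ providers. Provider $i$ holds a matrix $X_i\in\mathbb R^{m\times d}$. All rows are independent draws from one distribution with covariance $\Sigma$ and leading unit eigenvector $u$.

**Definition 2.1 (Protocols).** The providers and the server take turns appending bits to a public transcript, which determines who speaks next. Each party has private coins and memory.

- A protocol is *private* if the transcript is $(\epsilon,\delta)$-differentially private with respect to replacing any one row of any $X_i$.
- It is *efficient* if every party is a randomized Boolean circuit of size $(Nd)^{O(1)}$.
- It *succeeds* on a class if some unit vector $\hat u$, determined by the transcript, satisfies $\langle\hat u,u\rangle^2\ge1/2$ with probability at least $2/3$ for every distribution in the class.

Our lower bounds allow unlimited time for computing $\hat u$ from the transcript. Our efficient protocols compute it in polynomial time.

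**Definition 2.2 (Model Classes).** The class $\mathcal G$ consists of the laws $N(0,I+\lambda uu^\top)$ with $\|u\|_0\le s$ and $\theta\le\lambda\le2\theta$. The class $\mathcal B$ consists of the centered laws on $\{\pm1\}^d$ such that $\mathbb Ee^{\langle t,X\rangle}\le e^{\|t\|^2}$ for all $t$, $\|u\|_0\le s$, and $\lambda_1(\Sigma)-\lambda_2(\Sigma)\ge\theta/2$.

The class $\mathcal B$ is a bounded sub-Gaussian model of the kind considered in [14].

**Assumption 2.3.** All parameters depend on $s\to\infty$. For fixed constants $\eta\in(0,1)$ and $K$,
$$\theta\le s^{-\eta},\qquad d\ge s^2/\theta,\qquad \max(d,m,1/\delta)\le s^K,\qquad \sqrt{s/m}\le\epsilon<1,\qquad \delta\le\epsilon/(md^2).$$

This assumption is in force throughout, and all statements are for sufficiently large $s$. We write $L=\log d$. Constants $c,C$ may depend on $\eta$ and $K$, and tildes hide powers of $L$. The squared Hellinger distance is $h^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. It satisfies $h^2\le\mathrm{TV}\le\sqrt2\,h$.

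Let $G(n,1/2,k)$ be the random graph $G(n,1/2)$ with a clique planted on $k$ random vertices. A *sampler* is a circuit with uniformly random input bits. We identify it with its output law.

**Hypothesis 2.4.** Fix $c>0$ and any sequence of pairs $(n,k)$ with $n\to\infty$ and $k\le n^{1/2-c}$. No randomized polynomial-size circuit maps graphs to pairs of samplers $(D_0,D_1)$ so that both of the following hold with probability $1-o(1)$:

- $\mathrm{TV}(D_0,D_1)\le1/3$ on $G(n,1/2)$;
- $\mathrm{TV}(D_0,D_1)\ge2/3$ on $G(n,1/2,k)$.

Deciding which of these two distance bounds holds is complete for statistical zero knowledge [26], and so lies in $\mathsf{AM}\cap\mathsf{coAM}$ [1, 11]. If the hypothesis failed, there would be polynomial-size certificates, checked by polynomial-size circuits, that exist for almost all random graphs and for almost no planted graphs. We know of no such certificates. Constant-degree sum-of-squares proofs cannot refute cliques of this size [4].

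Circuits read their inputs rounded to $d^{O(1)}$ bits. As is customary [22], we describe algorithms and reductions in real arithmetic. Polynomial precision reproduces the rounded laws used below within total variation $2^{-d}$, and we suppress this error.

## 3 Distributed Sparse PCA Without Initialization

Let $\mathrm{clip}$ denote truncation to $[-L^2,L^2]$. The server makes two kinds of query, each to a fresh group of $N_0$ providers.

In $\mathrm{Mult}(J,w)$, where $J\subseteq[d]$ and $\|w\|=1$, each provider averages $\mathrm{clip}(x_j\langle x,w\rangle)$ over its rows $x$, for every $j\in J$. It adds independent Gaussian noise with standard deviation
$$\frac{2L^2\sqrt{2|J|\log(2/\delta)}}{m\epsilon}.$$
The server averages the replies and subtracts $w_j$. The query $\mathrm{Diag}(J)$ is the same, except that it uses $\mathrm{clip}(x_j^2)$ and subtracts $1$.

Algorithm 1 is a truncated power iteration [14, 27] on random coordinate sets of doubling size. While the iterate is weakly correlated with $u$, few coordinates are queried and the noise is small. The squared correlation and the noise variance then grow at the same rate.

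**Algorithm 1** Power iteration on growing coordinate sets

Put $\xi(p)=\theta L^{-3}\sqrt{p/s}$. Each occurrence of $J_p$ is a fresh uniform subset of $[d]$ of size $\lceil pd\rceil$.

1. For each power of two $r\le s$:
   - Set $p\leftarrow\min(1,L^2/r)$. Let $w$ be the basis vector at the largest entry of $\mathrm{Diag}(J_p)$.
   - Repeat the following until a pass with $p=1$ is complete. Set $p\leftarrow\min(1,2p)$ and $y\leftarrow\mathrm{Mult}(J_p,w)$. Zero all entries with $|y_j|\le3\xi(p)$. If $y\ne0$, set $w\leftarrow y/\|y\|$.
   - Store $w$ as a candidate.
2. Output the candidate that maximizes $\langle w,\mathrm{Mult}([d],w)\rangle$.

The algorithm makes $O(L^2)$ queries. Each provider speaks once, so privacy follows from the Gaussian mechanism [10].

## 4 Analysis of the Computation-Privacy Tradeoff

We begin with the upper bounds, which are unconditional.

**Theorem 4.1 (Upper bounds).**

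(a) If $m\theta^2\ge sL^7$, one provider succeeds privately on $\mathcal G\cup\mathcal B$, using time $d^{O(s)}$ and sending $O(sL)$ bits.

(b) If $m\theta^2\ge s^2L^9$, one provider succeeds privately and efficiently on $\mathcal G$. A trusted server holding all the data can do the same if $Nm\theta^2\ge s^2L^9$.

(c) Efficient private protocols succeed on $\mathcal G$ and on $\mathcal B$ with, respectively,
$$N=\widetilde O\Big(1+\frac{s^2}{m\theta^2}+\frac{sd}{(m\epsilon\theta)^2}\Big)\qquad\text{and}\qquad N=\widetilde O\Big(\frac1\theta+\frac{d}{m\theta^3}+\frac{d^2}{m^2\epsilon^2\theta^3}\Big).$$

*Proof.* See Appendix A. □

**Theorem 4.2 (Main lower bound).** Assume Hypothesis 2.4 and $m\theta^2\le s^{2-\eta}$. Every efficient private protocol that succeeds on $\mathcal G$ has
$$N\ge\frac c{L^2}\min\Big\{\frac{sd}{(m\epsilon\theta)^2},\ \Big(\frac{\theta d}{m\epsilon^2s^2}\Big)^2\Big\}.$$
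Every efficient private protocol that succeeds on $\mathcal B$ has
$$N\ge\frac c{L^2}\Big(\frac{\theta d}{m\epsilon^2s^2}\Big)^2.$$

*Proof.* See Appendix D. □

The two theorems have the following consequences.

- **Optimal rate.** Suppose $m\theta^2\le s^{2-\eta}$ and $d\ge s^5/\theta^4$. Then $sd/(m\epsilon\theta)^2$ is the smaller term in Theorem 4.2 and the largest Gaussian term in Theorem 4.1(c). Algorithm 1 is therefore optimal up to logarithms.
- **Size of the gap.** In centralized sparse PCA, efficiency costs a factor of about $s$ in sample size. Here it costs a factor proportional to $d$. Since $K$ is arbitrary, no fixed polynomial in $s$ and $m$ bounds this factor.
- **General covariance.** On $\mathcal B$, both bounds equal $d^2$ up to fixed powers of $s/\theta$. The upper bound comes from a method that ignores sparsity.
- **Weaker hardness suffices.** The proof uses the hypothesis only at a pair $(n,k)$ satisfying (B.1). Suppose it holds for just one sequence $k=\lfloor n^\alpha\rfloor$ with $1/3<\alpha<1/2$. Taking $m=n$, $s=\lfloor k/2\rfloor$, $\theta=ks/(n\log^5n)$ and $\epsilon=1/2$ still gives the first row of the table.

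Short messages have the same effect as privacy.

**Theorem 4.3 (Communication).** Assume Hypothesis 2.4 and $m\theta^2\le s^{2-\eta}$. Suppose an efficient protocol, private or not, succeeds on $\mathcal G$ and each provider writes at most $b\ge1$ bits. Then
$$N\ge\frac c{L^2}\min\Big\{\frac{sd}{(b+s)m\theta^2},\ \Big(\frac{\theta d}{bs^2}\Big)^2\Big\}.$$
For $b=O(\log d)$, the ordinary planted clique conjecture against polynomial-size circuits suffices.

*Proof.* See Appendix D. □

Both lower bounds come from one inequality. For a set $S$ of columns and $\tau>0$, let $P_S$ be the law of $Z+\tau g\mathbf 1_S^\top$, where $Z\in\mathbb R^{m\times d}$ and $g\in\mathbb R^m$ have independent standard normal entries. Call $(s',\tau)$ *admissible* if $s/5\le s'\le s$ and $\theta\le\tau^2s'\le2\theta$. If $(|S|,\tau)$ is admissible, the rows under $P_S$ are independent draws from a member of $\mathcal G$.

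**Definition 4.4.** Let $W(y\mid X)$ be a channel from $\mathbb R^{m\times d}$ to a finite set. It is *efficient* if a randomized circuit of size $d^{O(1)}$ samples its output. It has *budget* $B\ge1$ if, for some probability vector $q$,
$$\mathbb E_{X\sim P_\emptyset}\sum_y\big(W(y\mid X)-e^Bq(y)\big)_+\le5/d^2 .$$
We write $WP$ for the output law when $X\sim P$.

**Theorem 4.5 (Contraction for efficient channels).** Assume Hypothesis 2.4 and $m\theta^2\le s^{2-\eta}$. Let $W$ be efficient with budget $B$. There is an admissible $(s',\tau)$ such that, for a uniformly random $S$ of size $s'$,
$$\mathbb E_S\,h^2(WP_S,WP_\emptyset)\le CL^2\Big[\frac{(B+s)m\theta^2}{sd}+\Big(\frac{Bs^2}{\theta d}\Big)^2\Big].$$
If $W$ depends only on the signs of the entries of $X$, the first term can be omitted.

*Proof.* See Appendices B and C. □

Efficiency is essential. The channel in Theorem 4.1(a) has budget $O(sL)$ and makes the left side a constant.

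The proof hides a narrow block of columns at a random location, and expands the output law in the columns of that block. The linear term can be bounded directly. When the block is pure noise, hypercontractivity shows that the remainder is of second order. The size of the remainder is proportional to a distance between two samplers, so Hypothesis 2.4 forces it to stay small when the block contains a spike.

## 5 Conclusion

Under Hypothesis 2.4, private collaboration cannot carry providers across the computational threshold of sparse PCA without a cost polynomial in the dimension. For the spiked model in large dimension we determined that cost up to logarithms.

We do not know whether the ordinary planted clique conjecture suffices for long messages. Our reduction also requires $\theta\le s^{-\eta}$, although $\eta$ may be arbitrarily small. Finally, privacy here is information-theoretic, as in [14]. Protocols that rely on encryption, or on channels hidden from the server, are outside the model.

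## Appendix A Proof of Theorem 4.1

Auxiliary notation is local to each appendix. "With high probability" means with probability $1-o(1)$.

In both classes $\lambda_1(\Sigma)\le2$, and $\langle X,w\rangle\langle X,w'\rangle$ has bounded subexponential norm for unit vectors $w,w'$. Clipping therefore alters such a product with probability $d^{-\omega(1)}$, and alters its mean by $d^{-\omega(1)}$.

We use two facts from [10]. The $\epsilon_0$-private exponential mechanism, with $M$ candidates and sensitivity $\Delta$, loses at most $2\Delta(\log M+t)/\epsilon_0$ in score except with probability $e^{-t}$. For $\epsilon_0\le1$, a composition of $t$ steps, each $\epsilon_0$-private, is $(\epsilon_0\sqrt{2t\log(1/\delta)}+2t\epsilon_0^2,\ \delta)$-private.

**Part (a).** Take a $(\theta/L)$-net of the $s$-sparse unit vectors, of size $e^{O(sL)}$. Run the exponential mechanism, scoring $w$ by the average of $\mathrm{clip}(\langle x,w\rangle^2)$.

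By Hoeffding's inequality, with high probability every score is within $O(L^3\sqrt{s/m})$ of $w^\top\Sigma w$. The mechanism loses $O(sL^3/(m\epsilon))$, which is also $O(L^3\sqrt{s/m})$ because $m\epsilon^2\ge s$. These errors are $o(\theta)$. Hence $\hat u^\top\Sigma\hat u\ge\lambda_1-o(\theta)$, and $\langle\hat u,u\rangle^2=1-o(1)$.

**Part (b).** We use a private variant of diagonal thresholding [19]. Let $A$ be the matrix of averaged clipped products, minus $I$. Select a large diagonal entry $A_{jj}$ by the exponential mechanism. In the same way, select $s$ distinct indices $l$ in turn, with score $|A_{lj}|$. Release these $s$ entries by the Laplace mechanism. Giving each of the $2s+1$ steps the parameter $\epsilon/(L\sqrt s)$ makes the procedure private.

With high probability, all sampling, selection and release errors are at most some $\xi=O(L^4/\sqrt m)=o(\theta/s)$. Then $u_j^2\ge1/(2s)$, so the column $z=\lambda u_ju$ has norm at least $\theta/\sqrt{2s}$. If a support index $l$ is missed, then an index outside the support was preferred to it, so $|z_l|\le3\xi$. The released vector is thus within $O(\xi\sqrt s)=o(\|z\|)$ of $z$. A trusted server runs the same procedure on the pooled rows.

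**Part (c), class $\mathcal G$.** By Bernstein's inequality and the Gaussian tail bound, the error of a query in any fixed unit direction is at most
$$L^4\Big(\frac1{\sqrt{N_0m}}+\frac{\sqrt{|J|}}{m\epsilon\sqrt{N_0}}\Big)\tag{A.1}$$
except with probability $d^{-\omega(1)}$. Take
$$N_0=\Big\lceil L^{15}\Big(\frac{s^2}{m\theta^2}+\frac{sd}{(m\epsilon\theta)^2}\Big)\Big\rceil.$$
Since $p\ge1/s$ throughout, with high probability every coordinate error on every $J_p$ is at most $\xi(p)$.

For some power of two $r\le s$, at least $r$ coordinates satisfy $u_j^2\ge1/(rL)$. Otherwise, summing the sorted entries over dyadic blocks would give $\|u\|^2<(\log_2s+1)/L<1$. Fix this $r$ and mark $r$ such coordinates. By the hypergeometric Chernoff bound, with high probability every $J_p$ in this run contains at least $pr/2$ marked coordinates.

We claim that $\langle u,w\rangle^2\ge p/(2L^3)$ after every step. At the start, $\xi(p)\le\theta/(rL^2)$. The selected coordinate therefore has $u_j^2\ge1/(2rL)\ge p/(2L^3)$.

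For the induction, put $\gamma=\lambda\langle u,w\rangle$. After $p$ is updated, we have $|y_j-\gamma u_j|\le\xi(p)$ on $J_p$, and
$$\xi(p)/|\gamma|\le2L^{-3/2}/\sqrt s.$$
Let $V$ be the set of coordinates that survive thresholding. It contains every $j\in J_p$ with $|u_j|>4\xi(p)/|\gamma|$, and hence every marked coordinate of $J_p$. Every $j\in V$ has $|\gamma u_j|>2\xi(p)$, so $y_j/(\gamma u_j)\in[1/2,3/2]$. The new iterate satisfies
$$\langle u,w\rangle^2\ge\|u_V\|^2/9\ge p/(18L),$$
which proves the claim.

In the last pass $J_p=[d]$. The thresholded vector $y/\gamma$ is supported within the support of $u$, and differs from $u$ by at most $8L^{-3/2}/\sqrt s$ in each coordinate. This candidate has squared correlation $1-o(1)$ with $u$. By (A.1), Step 2 estimates $\lambda\langle u,w\rangle^2$ within $o(\theta)$ for every candidate. So the output also has squared correlation $1-o(1)$.

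**Part (c), class $\mathcal B$.** Run the noisy power method [16] from a random unit vector, using $w+\mathrm{Mult}([d],w)$ in place of $\Sigma w$. Choose $N_0$ so that (A.1) is at most $\theta/(L\sqrt d)$. Let $\alpha$ be the acute angle between the iterate and $u$. With high probability, initially $\cos\alpha\ge1/\sqrt{Ld}$. While this bound holds,
$$\tan\alpha_{\rm new}\le\frac{\lambda_2\sin\alpha+\theta/L}{(\lambda_1-\theta/\sqrt L)\cos\alpha}.$$
If $\sin\alpha\ge1/4$, the right side is at most $(1-\theta/5)\tan\alpha$. It is increasing in $\alpha$, so the condition $\sin\alpha\le1/4$ persists once reached. Thus $O(L/\theta)$ queries suffice. □

## Appendix B From Null Blocks to Spiked Blocks

Assume $m\theta^2\le s^{2-\eta}$. Set $k=\lceil s^{1-\eta/3}/\theta\rceil$ and $n=\lceil s^{2-\eta/2}/\theta^2\rceil$. Then $k^2/n\asymp s^{-\eta/6}$, $ks/n\asymp\theta s^{\eta/6}$ and $s\le n\le s^{O(1)}$. Together with $\theta\le s^{-\eta}$, this gives
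$$k\le n^{1/2-c},\qquad m\le n,\qquad 2s\le k,\qquad \theta\le\frac{ks}{n\log^5n},\qquad \log n\asymp L.\tag{B.1}$$
Let $d_0$ be the largest power of two not exceeding $ns/(2k)$. Then $s\le d_0\le\min(n/4,\ s^2/\theta)$. For $S_0\subseteq[d_0]$, we also write $P_{S_0}$ for the spiked law on $m\times d_0$ matrices.

We use the hypercontractive inequality
$$\|T_\rho F\|_2\le\|F\|_{1+\rho^2},\qquad 0\le\rho\le1,\tag{B.2}$$
where $T_\rho$ is the noise operator. It holds on Gaussian space and on the Boolean cube [24].

**Lemma B.1.** Assume Hypothesis 2.4. Let a circuit of size $d^{O(1)}$ map $x\in\mathbb R^{m\times d_0}$ and coins $\omega$ to samplers $D_0,D_1$. Put $\Psi(x,\omega)=h^2(D_0,D_1)$. Suppose $\mathbb E\Psi\le a$ when $x\sim P_\emptyset$, where $a\ge d^{-2}$. Then there are $S_0$ and $\tau$, with $(|S_0|,\tau)$ admissible, such that $\mathbb E\Psi\le aL^2$ when $x\sim P_{S_0}$.

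*Proof.* Suppose instead that, for infinitely many $s$, every admissible choice gives $\mathbb E\Psi>aL^2$. In particular $aL^2<1$. We construct a reduction along this subsequence. Put
$$\rho=\frac1{\log n},\qquad s_0=\frac{kd_0}n\in\Big(\frac s4,\frac s2\Big],\qquad v=\frac{3\theta}{\rho^4ks_0},\qquad t=\Big\lceil\frac1{aL}\Big\rceil\le\frac2{aL}.$$
By (B.1), $nv=o(1)$.

*Step 1: Gaussianization.* Let $\varphi$ be the standard normal density. Let $f_1$ be the density $\varphi(\cdot-\rho)$ conditioned on the set where $\varphi(\cdot-\rho)\le\frac32\varphi$. This set has probability $1-e^{-\Omega(\log^2n)}$, so $f_0=2\varphi-f_1$ is also a density.

Take the adjacency block between the first $\lfloor n/2\rfloor$ vertices and the next $d_0$ vertices. Replace each entry $e$ by an independent draw from $f_e$, and call the result $Y$.

For a null graph, $Y$ is standard Gaussian. For a planted graph, condition on the clique, and let $R$ and $S_0$ be its rows and columns in the block. Then $Y$ is within $o(1)$ in total variation of $\rho\mathbf 1_R\mathbf 1_{S_0}^\top+\Gamma$, with $\Gamma$ standard Gaussian. We may assume that it has exactly this law.

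*Step 2: Correlated copies.* Repeat the following $t$ times, with the same $Y$ and otherwise fresh randomness. Draw an $m\times\lfloor n/2\rfloor$ matrix $U$ with independent $N(0,v)$ entries. Replace it by zero if $\|U\|_{\rm op}>1/2$, which has probability at most $e^{-n/2}$. With standard Gaussian matrices $Z$ and $Z'$, set
$$Y'=\rho Y+\sqrt{1-\rho^2}\,Z,\qquad x=UY'+(I-UU^\top)^{1/2}Z'.$$
Apply the given circuit to $x$.

Output the product of the $t$ samplers $D_0$ and the product of the $t$ samplers $D_1$. If $\Psi_j$ is the value of $\Psi$ in repetition $j$, the squared Hellinger distance of the products is
$$1-\prod_{j\le t}(1-\Psi_j).\tag{B.3}$$

*Step 3: Null graphs.* Each $x$ has law $P_\emptyset$, so $\mathbb E\sum_j\Psi_j\le2/L$. Thus (B.3) tends to zero in probability.

*Step 4: Planted graphs.* With high probability, $|R|=(1+o(1))k/2$ and $|S_0|=(1+o(1))s_0$. Fix such sets and put $\tau^2=\rho^4v|R|$. Then $\tau^2|S_0|=(3/2+o(1))\theta$, so $(|S_0|,\tau)$ is admissible.

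Each $x$ equals $\rho^2(U\mathbf 1_R)\mathbf 1_{S_0}^\top$ plus a standard Gaussian matrix independent of $U$. Its law is therefore within $e^{-n/2}$ of $P_{S_0}$.

Let $F(\Gamma')\in[0,1]$ be the conditional mean of $\Psi$ given $Y'=\rho^2\mathbf 1_R\mathbf 1_{S_0}^\top+\Gamma'$. Its Gaussian mean $\mu$ is at least $aL^2/2$. Given $\Gamma$, the variables $\Psi_j$ are independent with common mean $T_\rho F(\Gamma)$. By (B.2),
$$\mathbb E(T_\rho F)^2\le\mu^{2/(1+\rho^2)}\le\mu^2\mu^{-2\rho^2}=(1+o(1))\mu^2,$$
because $\log(1/\mu)=O(\log n)$. Chebyshev's inequality gives $T_\rho F(\Gamma)\ge\mu/2$ with high probability.

On that event, $\sum_j\Psi_j$ has conditional mean at least $L/4$, and its conditional variance is at most its mean. So the sum diverges in probability, and (B.3) tends to one. Steps 3 and 4 contradict Hypothesis 2.4. □

## Appendix C Proof of Theorem 4.5

Take $d_0$ from Appendix B and put $p=d_0/d$. We may assume $Bp\le1/4$, since otherwise the claimed bound exceeds one. Let $\overline W(y\mid X)=\min\{W(y\mid X),e^Bq(y)\}$.

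For vectors indexed by outputs, write $\|\nu\|_M^2=\sum_y\nu(y)^2/M(y)$, with $0/0=0$. If $|\nu|\le\Lambda M$ pointwise, then for any $\bar\nu$,
$$\|\nu\|_M^2\le4\|\bar\nu\|_M^2+2\Lambda\|\nu-\bar\nu\|_1.\tag{C.1}$$
Indeed, at each $y$ either $|\nu|\le2|\bar\nu|$ or $|\nu|\le2|\nu-\bar\nu|$.

### C.1 The remainder as a distance between samplers

Let $x\in\mathbb R^{m\times d_0}$. The coins $\omega$ consist of a uniform injection $\pi:[d_0]\to[d]$, with image $T$, and two independent matrices $X^+,X^-\sim P_\emptyset$. Overwrite column $\pi(j)$ of $X^+$ by column $j$ of $x$, for each $j$. For $\sigma\in\{\pm1\}^d$, let $X^\sigma$ take its $j$th column from $X^{\sigma_j}$.

With $x$ and $\omega$ fixed, we define four output laws of $W(\cdot\mid X^\sigma)$. In each, the signs outside $T$ are independent and uniform. The signs on $T$ are:

- all $-1$, for $\nu_0$;
- all $+1$, for $\nu_1$;
- independent and uniform, for $\nu_2$;
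- $+1$ at one uniform position and $-1$ elsewhere, for $\nu_3$.

Set
$$M=\tfrac14\sum_{i=0}^3\nu_i,\qquad \ell=d_0(\nu_3-\nu_0),\qquad r_1=\nu_1-\nu_0-\ell,\qquad r_2=\nu_2-\nu_0-\ell/2,$$
and let $\Phi=\|r_1\|_M^2+\|r_2\|_M^2$.

Each of $\ell,r_1,r_2$ is a combination of $\nu_0,\dots,\nu_3$ whose coefficients sum to zero and have absolute value at most $d_0$. So each is bounded pointwise by $4d_0M$. Also, $M+r_i/(8d_0)$ is a mixture of the four laws with dyadic weights in $[1/8,3/8]$.

Both samplers $D_0$ and $D_1$ choose $i\in\{1,2\}$ uniformly and output $(i,y)$. Under $D_0$, $y\sim M$. Under $D_1$, $y\sim M+r_i/(8d_0)$. Since $W$ is efficient, both can be built from $(x,\omega)$ in polynomial size. The second law of $y$ lies between $M/2$ and $3M/2$, so
$$h^2(D_0,D_1)\asymp\Phi/d_0^2\tag{C.2}$$
with absolute constants.

### C.2 The remainder for a null block

**Lemma C.1.** If $x\sim P_\emptyset$, then $\mathbb E\Phi\le C(Bp)^2$.

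*Proof.* In this case $X^+$, $X^-$ and $T$ are independent, and $X^\pm\sim P_\emptyset$. Define $\bar\nu_i$ and $\bar r_i$ as above, with $\overline W$ in place of $W$. Each $X^\sigma$ has law $P_\emptyset$, so the budget gives $\mathbb E\|r_i-\bar r_i\|_1\le Cd_0/d^2$. By (C.1), it suffices to prove $\mathbb E\|\bar r_i\|_M^2\le C(Bp)^2$.

Fix $y$. Let $F(\sigma)=\overline W(y\mid X^\sigma)$, with Fourier coefficients $\hat F(A)$. For $A\not\subseteq T$, the character $\prod_{j\in A}\sigma_j$ has mean zero under all four sign laws. For $A\subseteq T$ with $|A|=a$, its four means are
$$(-1)^a,\qquad 1,\qquad \mathbf 1\{a=0\},\qquad (-1)^a(1-2a/d_0).$$
Hence $\bar r_i(y)=\sum_{A\subseteq T}c_i(|A|)\hat F(A)$, where
$$c_1(a)=1+(2a-1)(-1)^a,\qquad c_2(a)=\mathbf 1\{a=0\}+(a-1)(-1)^a.$$
Both multipliers vanish at $a=0$ and $a=1$, and $|c_i(a)|\le2a$.

Exchanging column $j$ of $X^+$ and $X^-$ preserves their joint law. It changes the sign of $\hat F(A)$ exactly when $j\in A$. Therefore
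$$\mathbb E\big[\hat F(A)\hat F(A')/\hat F(\emptyset)\big]=0\qquad\text{for }A\ne A'.$$
These ratios are bounded, because $|\hat F(A)|\le\hat F(\emptyset)\le1$. We also have $M(y)\ge\nu_2(y)/4\ge\hat F(\emptyset)/4$ and $\Pr(A\subseteq T)\le p^{|A|}$. It follows that
$$\mathbb E\frac{\bar r_i(y)^2}{M(y)}\le16\,\mathbb E\sum_{|A|\ge2}|A|^2p^{|A|}\frac{\hat F(A)^2}{\hat F(\emptyset)}\le64(Bp)^2\,\mathbb E\sum_AB^{-|A|}\frac{\hat F(A)^2}{\hat F(\emptyset)}.$$
The last step uses $a^2(Bp)^a\le4(Bp)^2$ for $a\ge2$.

Put $\alpha=1/B$. Since $0\le F\le e^Bq(y)$, we have $\|F\|_{1+\alpha}^{1+\alpha}\le e\,q(y)^\alpha\hat F(\emptyset)$. By (B.2) on the cube,
$$\sum_A\alpha^{|A|}\frac{\hat F(A)^2}{\hat F(\emptyset)}\le e^2q(y)^{\frac{2\alpha}{1+\alpha}}\hat F(\emptyset)^{\frac{1-\alpha}{1+\alpha}}\le e^2\big(q(y)+\hat F(\emptyset)\big).$$
The right side sums over $y$ to at most $2e^2$. □

### C.3 The remainder for a spiked block

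By (C.2) and Lemma C.1, Lemma B.1 applies with $a=C(B/d)^2$. It supplies $S_0$ and $\tau$, with $(s',\tau)$ admissible for $s'=|S_0|$, such that
$$\mathbb E\Phi\le CL^2(Bp)^2\qquad\text{when }x\sim P_{S_0}.\tag{C.3}$$

The set $S=\pi(S_0)$ is uniform of size $s'$. Let a tilde denote conditional expectation given $\pi$. For fixed $\pi$ and $\sigma$, the matrix $X^\sigma$ has law $P_{\{j\in S:\sigma_j=1\}}$. Consequently
$$\tilde\nu_0=WP_\emptyset,\qquad \tilde\nu_1=WP_S,\qquad \tilde\ell=\sum_{j\in S}\big(WP_{\{j\}}-WP_\emptyset\big).$$

For $i=1,2,3$, the differences $\tilde\nu_i-\tilde\nu_0$ equal $\tilde\ell+\tilde r_1$, $\tilde\ell/2+\tilde r_2$ and $\tilde\ell/d_0$. Each has $\tilde M$-norm at most
$$\Delta=\|\tilde\ell\|_{\tilde M}+\|\tilde r_1\|_{\tilde M}+\|\tilde r_2\|_{\tilde M}.$$
Since $h(\nu,\tilde M)\le\|\nu-\tilde M\|_{\tilde M}$, the triangle inequality through $\tilde M$ gives $h(\tilde\nu_1,\tilde\nu_0)\le3\Delta$.

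The map $(z,z')\mapsto z^2/z'$ is jointly convex, so $\sum_i\|\tilde r_i\|^2_{\tilde M}\le\mathbb E[\Phi\mid\pi]$. With (C.3), this yields
$$\mathbb E_Sh^2(WP_S,WP_\emptyset)\le C\,\mathbb E\|\tilde\ell\|_{\tilde M}^2+CL^2(Bp)^2.\tag{C.4}$$

Recall that $p\le s^2/(\theta d)$. Under $P_{\{j\}}$, column $j$ is only rescaled, so the signs have their null law. If $W$ reads only signs, then $\tilde\ell=0$ and the proof is complete.

### C.4 The linear term

Let $1+\phi$ be the density of $N(0,(1+\tau^2)I_m)$ with respect to $N(0,I_m)$. Then
$$\log(1+\phi(z))=\frac{\tau^2(\|z\|^2-m)}{2(1+\tau^2)}+O(m\tau^4),\qquad \tau^2\sqrt m\le\frac{10\theta\sqrt m}s\le10s^{-\eta/2}.$$
Since $m\ge s$, the event $E=\{|\|z\|^2-m|\le L\sqrt m\}$ fails with probability $e^{-\Omega(L^2)}$ under both laws. Let $\bar\phi$ be $\phi\mathbf 1_E$ minus its mean under $N(0,I_m)$. Then
$$|\bar\phi|\le\kappa:=CL\theta\sqrt m/s\le1,\qquad \mathbb E|\phi-\bar\phi|\le d^{-2}.$$

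For $X\sim P_\emptyset$, let $\bar\phi_j$ be $\bar\phi$ evaluated at column $j$. Put
$$w(y)=\mathbb E\,\overline W(y\mid X),\qquad a_j(y)=\mathbb E\big[\overline W(y\mid X)\bar\phi_j\big].$$
The budget and the bounds on $\bar\phi$ give $\|WP_{\{j\}}-WP_\emptyset-a_j\|_1\le6/d^2$. We also have $\tilde M\ge w/4$ and $|\tilde\ell|\le4d_0\tilde M$. By (C.1),
$$\|\tilde\ell\|_{\tilde M}^2\le16\Big\|\sum_{j\in S}a_j\Big\|_w^2+\frac{48\,sd_0}{d^2}.\tag{C.5}$$

Fix $y$ with $w(y)>0$. The function $\overline W(y\mid\cdot)/w(y)$ is a probability density with respect to $P_\emptyset$, bounded by $e^Bq(y)/w(y)$. Jensen's inequality and Hoeffding's lemma give, for every $t\in\mathbb R^d$,
$$\sum_j\frac{t_ja_j(y)}{w(y)}\le B+\log\frac{q(y)}{w(y)}+\frac{\kappa^2\|t\|^2}2.$$
Take $t_j=a_j(y)/(\kappa^2w(y))$, multiply by $w(y)$, and sum over $y$. Since $w\log(q/w)\le q$, we obtain
$$\sum_j\|a_j\|_w^2\le2\kappa^2(B+1).$$
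By the Cauchy–Schwarz inequality,
$$\Big\|\sum_{j=1}^da_j\Big\|_w^2\le\mathbb E\Big(\sum_j\bar\phi_j\Big)^2\le d\kappa^2.$$
A given index lies in $S$ with probability at most $s/d$, and a given pair with probability at most $(s/d)^2$. Expanding the square therefore gives
$$\mathbb E_S\Big\|\sum_{j\in S}a_j\Big\|_w^2\le\frac sd\sum_j\|a_j\|_w^2+\frac{s^2}{d^2}\Big\|\sum_{j=1}^da_j\Big\|_w^2\le\frac{s\kappa^2(2B+2+s)}d.$$
Substitute the value of $\kappa$, and note that $sd_0/d^2\le p^2$. The theorem follows from (C.4) and (C.5). □

## Appendix D Proofs of Theorems 4.2 and 4.3

The next two lemmas are versions of results in [25] and [18]. We prove them in the forms we need.

**Lemma D.1.** A channel that is $(\epsilon,\delta)$-private in the rows of $X$ has budget $42m\epsilon^2$.

*Proof.* Draw $X\sim P_\emptyset$ and $Y\sim W(\cdot\mid X)$. Let $w_t$ be the law of $Y$ given the first $t$ rows. Put $q=w_0$ and $R_t=w_t(Y)/w_{t-1}(Y)$. Then $\prod_tR_t=W(Y\mid X)/q(Y)$.

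The laws $w_t$ and $w_{t-1}$ satisfy the privacy inequality in both directions. Applying it to the two sets below gives
$$w_t\{w_t>e^{2\epsilon}w_{t-1}\}\le2\delta/\epsilon,\qquad w_{t-1}\{w_t<e^{-2\epsilon}w_{t-1}\}\le2\delta/\epsilon.\tag{D.1}$$

Let $\mathbb E'$ denote expectation over a fresh standard normal row $t$, with $Y$ and the earlier rows fixed. Put $\gamma_t=\mathbb E'\mathbf 1\{R_t<e^{-2\epsilon}\}$ and $I_t=\mathbf 1\{R_t\le e^{2\epsilon}\}$. By (D.1), both $\mathbb E\gamma_t$ and $\Pr(I_t=0)$ are at most $2\delta/\epsilon$.

Given $Y$ and the earlier rows, row $t$ has density $R_t$ with respect to its prior. The conditional mean of $R_tI_t$ is therefore
$$\mathbb E'[R_t^2I_t]\le\mathbb E'[2R_t-1]+\mathbb E'[(R_t-1)^2I_t]\le1+41\epsilon^2+\gamma_t.$$
So $\prod_tR_tI_te^{-41\epsilon^2-\gamma_t}$ has mean at most one.

Except with probability $d^{-2}+4m\delta/\epsilon\le5/d^2$, this product is at most $d^2$, every $I_t$ equals one, and $\sum_t\gamma_t\le1$. On that event,
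$$\log\frac{W(Y\mid X)}{q(Y)}\le41m\epsilon^2+1+2L\le42m\epsilon^2.$$
The exceptional probability bounds the expectation in Definition 4.4. □

**Lemma D.2.** Let $N$ be a power of two. Let $\Pi_A$ be the transcript law when the inputs are independent, with law $P$ for providers in $A$ and law $Q$ for the others. Then
$$h^2(\Pi_{[N]},\Pi_\emptyset)\le4\sum_ih^2(\Pi_{\{i\}},\Pi_\emptyset).$$

*Proof.* The probability of a transcript is a product with one factor for each party. For disjoint $A$ and $A'$, this gives $\Pi_A\Pi_{A'}=\Pi_{A\cup A'}\Pi_\emptyset$ pointwise. Hence $h^2(\Pi_A,\Pi_{A'})=h^2(\Pi_{A\cup A'},\Pi_\emptyset)$.

Let $H_j$ be the average of $h^2(\Pi_A,\Pi_\emptyset)$ over sets of size $2^j$. Partition $[N]$ at random into $t=N/2^j$ such sets. Apply the inequality
$$\sum_{a<b}\|v_a-v_b\|^2\le t\sum_a\|v_a\|^2$$
to the $t$ vectors $\sqrt{\Pi_A}-\sqrt{\Pi_\emptyset}$. Taking expectations gives $H_{j+1}\le2H_j/(1-1/t)$. Iterate, and use $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. □

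**Proof of Theorem 4.2.** We may assume $N\le d^2$, since otherwise the bounds already hold. Add silent providers to make $N$ a power of two.

Define a channel $W$ as follows. Choose $i$ uniformly, give the input to provider $i$, and give independent $P_\emptyset$ data to the others. Run the protocol, and output $i$ together with the transcript. This channel is efficient and private, so it has budget $42m\epsilon^2$ by Lemma D.1.

Take $(s',\tau)$ from Theorem 4.5. For each $S$, apply Lemma D.2 with $P=P_S$ and $Q=P_\emptyset$:
$$\mathbb E_Sh^2(\Pi_{[N]},\Pi_\emptyset)\le4N\,\mathbb E_Sh^2(WP_S,WP_\emptyset).\tag{D.2}$$

Put $u_S=\mathbf 1_S/\sqrt{s'}$. Under $\Pi_{[N]}$, the event $\langle\hat u,u_S\rangle^2\ge1/2$ has probability at least $2/3$. Under $\Pi_\emptyset$, the estimate is independent of $S$, so
$$\mathbb E\langle\hat u,u_S\rangle^2\le\mathbb E\sum_{j\in S}\hat u_j^2\le s/d.$$
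Hence $\mathbb E_S\mathrm{TV}(\Pi_{[N]},\Pi_\emptyset)\ge2/3-2s/d\ge1/2$, and the left side of (D.2) is at least $1/8$. Theorem 4.5 and $m\epsilon^2\ge s$ now give the bound for $\mathcal G$.

For $\mathcal B$, feed the protocol the signs of the Gaussian data. We check that a row of signs has a law in $\mathcal B$. It is centered, and its only nonzero off-diagonal covariances are within $S$. They all equal
$$\varrho=\frac2\pi\arcsin\frac{\tau^2}{1+\tau^2}.$$
So its leading eigenvector is $u_S$, and its eigengap is $\varrho(s'-1)\ge\theta/2$.

Given the row's Gaussian factor $g$, the signs are independent. Their mean vector is $\mu(g)\mathbf 1_S$, where $\mu$ is odd and $|\mu(g)|\le\tau|g|$. By Hoeffding's lemma, the moment generating function at $t$ is at most
$$e^{\|t\|^2/2}\,\mathbb E\cosh\big(\tau g\langle t,\mathbf 1_S\rangle\big)\le e^{(1+2\theta)\|t\|^2/2}\le e^{\|t\|^2}.$$
The argument above therefore applies, with a channel that reads only signs. The first term of Theorem 4.5 is absent, which gives the bound for $\mathcal B$. □

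**Proof of Theorem 4.3.** Use the same simulation, but let $W$ output $(\zeta,z)$. Here $\zeta$ lists $i$, the other providers' rounded data, and the coins of all parties except provider $i$. The string $z$ consists of the bits written by provider $i$, padded to length $b$.

The transcript is a function of $(\zeta,z)$, so (D.2) still holds. Let $q$ be the product of the law of $\zeta$ and the uniform law on $\{0,1\}^b$. Then $W\le2^bq$, so $W$ has budget $b$. Theorem 4.5 gives the stated bound.

Now let $b=O(\log d)$. The samplers of Section C.1 have the same marginal law for $\zeta$. Their squared Hellinger distance is thus the average over $\zeta$ of their conditional squared distance. Given $\zeta$, each is efficiently samplable and has $d^{O(1)}$ possible outcomes. So every $\Psi_j$ in Lemma B.1 can be estimated by sampling, to any inverse-polynomial accuracy and with exponentially small failure probability.

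Comparing the estimate of $\sum_j\Psi_j$ with $1$ turns that reduction into an ordinary polynomial-size distinguisher for planted clique. Hypothesis 2.4 was used nowhere else. □
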